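# ProbeTrace: Tracing an Epidemic to Its Source with the Optimal Number and Rate of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward contact tracing starts from an index case and explores an unknown network to find the source of an outbreak. This paper determines the cost of that exploration in the Susceptible-Infectious model when a test reveals only infection status. For an outbreak of size $N$, breadth-first and depth-first tracing need $N^{\Omega(1)}$ tests. We introduce *ProbeTrace*, which locates the source within a constant number of hops using $O(\log^3N)$ tests on every tree with bounded degrees and minimum degree three. On regular trees it recovers the exact maximum-likelihood estimate of the entire epidemic network, and we prove that every adaptive strategy needs $\Omega(\log^3N)$ tests. The same order is optimal for locating the source on random regular graphs. If the epidemic on a regular tree keeps spreading during tracing, the critical testing rate is of order $\log^2N$. A faster tracer locates the source, while a slower one fails however long it works.

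## I. Introduction

Tracing an outbreak backward can reveal clusters that forward tracing misses [2]. The theory of source detection, however, usually takes the whole epidemic network as its input. A contact tracer has to collect that network one test at a time while it continues to grow.

Tan, Yu, Chen and Poor [1] formulated this task as online graph exploration. Their tracer enlarges a contact tracing network from an index case. Its target is the node that maximum-likelihood (ML) estimation would select if the entire epidemic network were known. They ask how the traced network should be grown, and they note that a tracer may be too slow for the epidemic. In this paper, we determine the necessary number and speed of tests up to constant factors.

### A. Related Works

Shah and Zaman [3], [4] identified the ML estimator on regular trees and studied its accuracy. Khim and Loh [5] constructed confidence sets whose size does not grow with $N$, and Addario-Berry et al. [6] found the optimal dependence on the error probability. These methods read all $N$ infections. Competitive online exploration [11] likewise visits every node.

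The closest work is [1]. It describes how the running estimate moves under breadth-first search (BFS) and depth-first search (DFS) on regular trees, and it compares their first detection times by simulation. It gives neither a sublinear bound on that time nor a lower bound for general strategies.

Fast local searches are known when a node displays its age. Ódor et al. [7] follow symptom onset times toward the source. Borgs et al. [8] and Frieze and Pegden [9] find the first vertex of a preferential attachment graph in polylogarithmically many steps by following large degrees. Neither signal exists here: near the source, all nodes within order $\log N$ hops are infected. Meister and Kleinberg [10] study a race between tracing and infection, but their tracer starts at the root and aims at containment.

Our proofs draw on several earlier ideas. Measuring a tree along sampled paths goes back to Knuth [12], and averaging with a flow of bounded energy is used in tree reconstruction [13]. Our search rule resembles the stack algorithm of sequential decoding [14] and search with permanently noisy advice [15]. The randomly timed hints in our lower bound were suggested by the fractional covers of Alon et al. [16].

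### B. Main Contributions

- We give an algorithm that locates the source with $O(\log^3N)$ tests on any tree with degrees in $[3,\Delta]$. The tree is unknown and need not be regular or random. On regular trees the algorithm finds the exact ML estimate (Theorems 3 and 4).
- We prove a matching lower bound on regular trees. With $c\log^3N$ tests, even a list of $N^c$ suspects contains the source with probability at most $N^{-c}$ (Theorem 2). The optimal first detection time in the problem of [1] is therefore $\Theta(\log^3N)$, against $N^{\Omega(1)}$ for BFS and DFS.
- When the epidemic keeps growing, we show that $C\log^2N$ tests per unit time suffice. At rate $c\log^2N$, the lower bound holds with no limit on the total number of tests.
- We transfer the bounds on the number of tests to random regular graphs, for outbreaks within a polylogarithmic factor of the population size (Theorem 5).

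All proofs are in the Appendix.

## II. Contact Tracing Problem Formulation

### A. Epidemic Spreading Model

Except in Theorem 5, the *underlying network* $\mathbb G$ is an infinite tree with all degrees in $[3,\Delta]$. Its edges carry independent exponential delays of mean one. Let $\tau(u,v)$ be the total delay on the path between $u$ and $v$.

The epidemic starts at a source $s$, called the superspreader in [1], and infects $v$ at time $T_v=\tau(s,v)$. Write $I(t)=\{v:T_v\le t\}$, and let $t_N$ be the time of the $N$th infection. The *epidemic network* is $\mathbb G_N=I(t_N)$.

Unless stated otherwise, depth, children and subtrees refer to the root $s$. We put $\ell=\ln N$. Positive constants $c,C$ depend only on $\Delta$ and may change from line to line.

**Lemma 1.** *The following hold uniformly in $\mathbb G$ and $s$.*

*(a) For $u\ge0$, we have $\mathbb E|I(u)|\le e^{\Delta u}$ and $\mathbb E|I(t_N+u)|\le Ne^{\Delta u}$.*

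*(b) With probability $1-o(1)$, we have $\ell/(2\Delta)\le t_N\le2\ell$, and every node of $I(4\ell)$ has depth less than $D_0=\lceil22\Delta\ell\rceil$.*

*(c) The probability that some node within $k$ hops of $s$ is uninfected at time $u$ is at most $(2\Delta)^ke^{-u/2}$.*

### B. Forward and Backward Contact Tracing

The tracer knows $N$ and $\Delta$, and receives an *index case* $x$ chosen uniformly from $\mathbb G_N$. Each node known to be infected discloses its contacts in a uniformly random order. A *test* selects a disclosed contact and reveals whether it is infected. Tests may be adaptive, randomized and repeated. They do not affect the epidemic.

We consider two models.

- In the *static model*, all tests refer to the snapshot at time $t^*=t_N$.
- In the *live model*, the index case is reported at time $t^*=t_N+U$. The reporting delay $U$ is uniform on $[0,1]$, independent of everything else, and undisclosed. The $n$th test occurs at time $t^*+n/\rho$, where the *testing rate* $\rho$ is known.

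On a $d$-regular tree, the ML estimate $v_N^*$ is a centroid of $\mathbb G_N$, that is, a node whose removal leaves no component with more than $N/2$ nodes [3]. Let $G_i$ consist of the first $i$ infected nodes found, and let $v_i^*$ be its centroid. Following [1], the *first detection time* is $\min\{i:v_i^*=v_N^*\}$.

## III. Limits of Digital Contact Tracing

### A. Contact Tracing by BFS and DFS

We first consider the two strategies of [1], with contacts taken in their listed order.

**Theorem 1.** *In the static model, with probability $1-o(1)$, both BFS and DFS make at least $N^c$ tests before testing any node within $c\log N$ hops of the source.*

The obstacle lies in the traversal. It therefore remains for any estimator, learned or exact, that selects one of the traced nodes.

### B. Contact Tracing by Arbitrary Strategies

We now allow any strategy and let it return a list $\mathcal L$ of suspects. The list may include untested nodes, named by their paths from $x$.

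**Theorem 2.** *For every $d\ge3$ there is $c>0$ such that the following holds on the $d$-regular tree for all large $N$. Suppose that either*

*(i) the tracer makes at most $c\log^3N$ tests, in either model; or*

*(ii) the model is live, $\rho\le c\log^2N$, and the tracer stops after any finite number of tests.*

*If $|\mathcal L|\le N^c$, then $\mathbb P(s\in\mathcal L)\le N^{-c}$.*

The reason is that a test at time $u$ carries Fisher information $O(u^{-2})$ about an early infection time. In the live model, the sum of this information over all future tests is only $O(\rho/\log N)$.

### C. Interpretation as Noisy Search

The information bound alone does not prove Theorem 2. A tracer that guesses many steps of the transmission path correctly receives a much stronger signal. The following search problem shows that such guessing does not help.

Let $\mathcal T$ be a finite tree with root $b$ and positive edge lengths $\tau$. On every path from the root to a leaf, let the number of edges plus the total length be at most $\Lambda$. Write $s\wedge y$ for the last common ancestor of $s$ and $y$. Fix numbers $\gamma_1,\dots,\gamma_Q\in(0,1/2]$.

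A leaf $s$ is hidden. In round $n$, a searcher adaptively chooses a leaf $y$ and a positive nondecreasing function $r$ on $[0,\tau(b,y)]$ such that

$$1-r(g')/r(g)\le\gamma_n(g-g')\qquad\text{for }g'\le g.\tag{1}$$

It receives a fresh exponential variable of rate $r(\tau(b,s\wedge y))$. After $Q$ rounds it returns a list $\mathcal L$ of at most $K$ leaves.

**Lemma 2.** *For each $\eta>0$ there is $C_\eta$ such that every searcher satisfies*

$$\sum_{s}\mathbb P_s(s\in\mathcal L)^2\le K\exp\Big(\eta\Lambda+C_\eta\sum_{n=1}^Q\gamma_n^2\Big).$$

Thus, among exponentially many leaves, the searcher needs $\sum_n\gamma_n^2$ to be proportional to the depth.

## IV. ProbeTrace: Tracing by Infection Age

### A. Estimating the Age of an Infection

Along a path leading away from the source, infection times form a Poisson process of rate one, whatever the degrees. The infected length of such a path from $u$ therefore estimates the time since $u$ was infected. We average over about $\log N$ paths that separate quickly.

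Let $m=2^q\in[4\ell,8\ell)$. For an infected node $u$ and a contact $w$, the *probe* $(u,w)$ is the following infinite subtree.

- Level zero consists of $w$, whose predecessor is $u$.
- A node at level $j<q$ has two successors, and a node at level $j\ge q$ has one. The successors are its first listed contacts other than its predecessor.
- A node $z$ at level $j$ has weight $\omega(z)=2^{-\min(j,q)}$.

The tracer tests the probe outward from $w$ and does not continue past a negative node. The *reading* is the total weight of the positive nodes, which is the average infected length of $m$ rays. Let $f(u,w)$ be the reading minus the time elapsed between $t^*$ and the start of the probe. In the static model nothing is subtracted.

When $w$ is a child of $u$, define

$$M_w(a)=\sum_z\omega(z)\mathbf 1\{\tau(u,z)\le a\}-a,\qquad Z_w^\pm=\sup_{0\le a\le m}\big(\pm M_w(a)\big).$$

These variables depend only on the delays of edges entering nodes in the subtree of $w$. If the probe takes at most one unit of time and ends by time $4\ell$, monotonicity of infection gives

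$$t^*-T_u-Z_w^-\le f(u,w)\le t^*-T_u+Z_w^++1.\tag{2}$$

**Lemma 3.** *For every $\lambda\ge-1/2$,*

$$\mathbb E\sup_{0\le a\le m}e^{\lambda M_w(a)}\le4\exp\big(2\lambda^2+e^{|\lambda|}\big).$$

Hence $O(\log^2N)$ tests estimate an infection age with bounded error.

### B. The ProbeTrace Algorithm

Call a direction *forward* if it leads away from $x$. The algorithm uses a constant look-ahead $L=L(\Delta)$ and runs for $J=\lceil C\ell/\varepsilon\rceil$ rounds.

> **Algorithm 1: ProbeTrace**
>
> **Evaluate$(v)$:** Find the infected nodes $u$ at most $L$ hops forward of $v$, including $v$. For each such $u$, read $f(u,w)$ for all forward contacts $w$, and record $\mu(u)=\min_wf(u,w)$. The *score* $\sigma(v)$ is the largest value $f(u,w)$ obtained in this evaluation.
>
> 1. Evaluate $x$ and place it in a queue.
> 2. Repeat $J$ times: remove the queued node of largest score, test its forward contacts, and evaluate and enqueue those that are positive.
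> 3. Return the node $\hat v$ with the largest recorded $\mu$.

Step 2 also ends if the queue empties or the test budget of Theorem 3 is exhausted. The maximum in $\sigma$ keeps a few slow branches from hiding the correct direction. The minimum in $\mu$ always includes a probe leading away from the source.

## V. Performance Analysis

### A. ProbeTrace for General Trees

**Theorem 3.** *Let $0<\varepsilon<1/2$ and $N\ge N_0(\Delta,\varepsilon)$. Consider any tree with degrees in $[3,\Delta]$ and any source. Assume the static model, or the live model with $\rho\ge C\varepsilon^{-1}\log^2N$. Then ProbeTrace makes at most $C\varepsilon^{-1}\log^3N$ tests, and*

$$\mathbb P\big(\mathrm{dist}(\hat v,s)\le C\log(1/\varepsilon)\big)\ge1-\varepsilon.$$

The main difficulty is selection bias. Choosing $x$ from $\mathbb G_N$ favors paths that are fast and whose competitors are slow. The next lemma controls this bias on an arbitrary tree. Write $s=p_0,p_1,\dots,p_D=x$ for the transmission path.

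**Lemma 4.** *(a) Fix $0\le k\le j$. For each node $p$ at depth $j$, let $H(p)$ be a fixed union of subtrees, not containing $s$ and lying within the subtree of the ancestor of $p$ at depth $j-k$. Let $Y(p)\ge0$ depend only on delays of edges entering nodes of $H(p)$. Then*

$$\mathbb E\big[Y(p_j);\,D\ge j,\ x\notin H(p_j)\big]\le(2+\Delta^k)\max_p\mathbb EY(p).$$

*(b) For $0\le j<i$ and $\lambda>0$,*

$$\mathbb E\big[e^{-\lambda\tau(p_j,p_i)};\,D\ge i\big]\le2\Big(\frac{e^{2\Delta}}{1+\lambda}\Big)^{i-j}.$$

### B. ProbeTrace for Regular Trees

On a regular tree, ages also determine relative branch sizes. A bounded number of further probes then identifies the centroid.

**Theorem 4.** *For $d\ge3$ and $\varepsilon>0$ there is $C_{d,\varepsilon}$ such that the following holds on the $d$-regular tree for all large $N$. ProbeTrace followed by a refinement step returns $v_N^*$ with probability at least $1-\varepsilon$, using at most $C_{d,\varepsilon}\log^3N$ tests. This holds in the static model, and in the live model when $\rho\ge C_{d,\varepsilon}\log^2N$.*

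**Corollary 1.** *In the static model on the $d$-regular tree, some strategy has first detection time $O_{d,\varepsilon}(\log^3N)$ with probability at least $1-\varepsilon$. With probability $1-o(1)$, the first detection time of any given strategy is at least $c\log^3N$, and that of BFS or DFS is at least $N^c$.*

### C. ProbeTrace for Networks with Cycles

**Theorem 5.** *Fix $d\ge3$. Let $\mathbb G$ be a uniformly random $d$-regular graph on $\nu$ nodes, with a uniformly random source. Consider the static model with $N\to\infty$ and $N\le\nu/\log^6\nu$. Then the conclusion of Theorem 3 holds. Conversely, for every fixed $R$, a tracer making at most $c\log^3N$ tests reaches a node within $R$ hops of $s$ with probability $o(1)$.*

The range includes outbreaks much larger than $\sqrt\nu$, for which the epidemic network itself contains cycles.

## VI. Conclusion

On regular trees, the online source estimation problem of [1] requires $\Theta(\log^3N)$ tests, and a testing rate of order $\log^2N$ if the epidemic continues. ProbeTrace attains both orders on every tree with degrees in $[3,\Delta]$.

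These results are asymptotic, and the constants in our upper bounds are very large. The lower bounds are proved for regular networks, so particular irregular networks may be easier. Networks with leaves or unbounded degrees, and non-exponential delays, are not covered.

## Appendix

### A. Proof of Lemma 1

With $n$ infected nodes, the total infection rate lies between $n+2$ and $\Delta n$. The upper bound and the strong Markov property give (a). Markov's inequality then gives $\mathbb P(t_N<\ell/(2\Delta))\le N^{-1/2}$.

The lower bound on the rate gives $\mathbb Ee^{t_N}\le\prod_{n<N}\frac{n+2}{n+1}\le N$, so $\mathbb P(t_N>2\ell)\le1/N$. The expected number of nodes of $I(4\ell)$ at depth $D_0$ is at most $(4\Delta\ell)^{D_0}/D_0!\le2^{-D_0}$. This proves (b).

For (c), use $\mathbb Ee^{T_v/2}=2^k$ at depth $k$ and a union bound. ∎

### B. Proof of Theorem 1

Take $k=\lfloor\kappa\ell\rfloor$ with $\kappa$ small. By Lemma 1, with probability $1-o(1)$ the ball of radius $3k$ about $s$ is infected. It has $o(N)$ nodes, so with probability $1-o(1)$ it excludes $x$. The tracer can enter the ball of radius $k$ only through $p_k$.

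Before testing $p_k$, BFS tests all nodes within $k-1$ hops of $p_{2k}$. There are at least $2^{k-1}$ of them.

At each $p_i$ with $k<i\le2k$, DFS first enters a branch not containing $s$ with probability at least $1/2$, independently. If this happens once, it exhausts at least $2^{k-1}$ infected nodes before testing $p_k$. ∎

### C. Proof of Lemma 2

By convexity we may fix the searcher's random choices. We add *hints* to the transcript, which the searcher does not see. They move a pointer $z$ that starts at $b$ and, under $\mathbb P_s$, is always an ancestor of $s$.

Consider a round with query $(y,r)$, and write $\gamma=\gamma_n$. If $s\wedge y$ is strictly below $z$, let $k$ and $g$ be the number of edges and the length between them. Otherwise $s\wedge y=z\wedge y$, and we put $k=g=0$. Set

$$r_1=r(\tau(b,s\wedge y)),\qquad r_0=r(\tau(b,z\wedge y)),\qquad\theta=(1-r_0/r_1)^2.$$

By (1), $\theta\le\gamma^2g^2$. With probability $\theta$, independently of the answer, the hint is $k$ and the pointer moves $k$ edges toward $y$. Otherwise the hint is zero.

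Define a reference measure $\mathbb P_0$ that does not depend on $s$. It gives hint zero with mass $1-\gamma^2$, and each feasible hint $k\ge1$ with mass $\gamma^2/(2k^2)$. It then moves the pointer and answers at rate $r(\tau(b,z\wedge y))$, using the updated $z$. Its total mass is at most one.

Let $X_n$ be the likelihood ratio $d\mathbb P_s/d\mathbb P_0$ after $n$ rounds. Let $\Phi_n$ be the number of edges plus the length from $b$ to the pointer. After a positive hint the two answer laws agree. After hint zero, we use

$$\int_0^\infty\frac{(r_1e^{-r_1\xi})^2}{r_0e^{-r_0\xi}}\,d\xi=\frac{r_1^2}{r_0(2r_1-r_0)}=\frac1{1-\theta}.$$

Conditionally on the past, it follows that

$$\begin{aligned}\mathbb E_s\Big[\frac{X_n}{X_{n-1}}e^{-\eta(\Phi_n-\Phi_{n-1})}\Big]&=\frac{1-\theta}{1-\gamma^2}+\frac{2k^2\theta^2}{\gamma^2}e^{-\eta(k+g)}\\&\le\frac1{1-\gamma^2}+2\gamma^2k^2g^4e^{-\eta(k+g)}\\&\le1+C_\eta\gamma^2.\end{aligned}$$

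Since $\Phi_Q\le\Lambda$, we obtain $\mathbb E_sX_Q\le\exp(\eta\Lambda+C_\eta\sum_n\gamma_n^2)$. By Cauchy–Schwarz,

$$\mathbb P_s(s\in\mathcal L)^2\le\mathbb E_sX_Q\cdot\mathbb P_0(s\in\mathcal L).$$

Finally, $\sum_s\mathbb P_0(s\in\mathcal L)\le K$. ∎

### D. Proof of Theorem 2

Fix a bound $Q$ on the number of tests. In case (ii) our estimate will not depend on $Q$, so a random stopping time is handled by letting $Q\to\infty$. Put

$$\alpha=d-2,\qquad t_0=\ell/\alpha,\qquad\kappa=\frac1{128\ln(2d)},\qquad h=\lfloor\kappa t_0\rfloor.$$

We choose $\eta\in(0,1/16)$ at the end.

*Step 1: smoothing the start time.* In the live model put $\delta=1$. In the static model put $\delta=\ell^{-3}$ and replace the snapshot by $I(t_N+\delta U)$. The original run meets at most $\ell^3$ negative nodes, each adjacent to $\mathbb G_N$. Given that run and $\mathbb G_N$, they all stay negative for time $\delta$ with probability at least $1/e$. Thus, at the cost of a factor $e$, both models start at time $t_N+\delta U$.

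*Step 2: rooting at the index case.* Use the random contact lists to identify $\mathbb G$ with a fixed labeled tree in which $x$ is the root $o$. Given its distance from $o$, the source is uniform on the corresponding sphere. By symmetry, the joint law of the source and the delays is

$$\frac1N\sum_s\mathbb P_s\big(\,\cdot\,;\ o\in\mathbb G_N\big).\tag{3}$$

For the rest of this proof, ancestry refers to $o$.

We discard three events:

- $\mathrm{dist}(s,o)\le h$, which has probability at most $d^{h+1}/N$.
- Some node within $2h$ hops of $s$ is uninfected at time $t_0/16$. By Lemma 1(c), this has probability at most $e^{-t_0/64}$.
- $|t_N-t_0|>\eta t_0$, which has probability at most $Ce^{-\eta t_0}$.

For the last bound, $t_N$ is a sum of independent exponentials of rates $\alpha n+2$, $1\le n<N$. Hence $\mathbb Ee^{\pm t_N}\le Ce^{\pm t_0}$.

Let $b\ne o$ be the ancestor $h$ levels above $s$. Let $\mathcal T_b$ consist of $b$ and the next $h$ generations, and let $S_b$ be its set of leaves. Let $\mathcal E_b$ be the event that $\tau(b,y)\le t_0/8$ for all $y\in S_b$. It holds outside the discarded events.

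The age of $b$ at the start is $a=t_N+\delta U-\tau(s,b)$. Given the delays, it has density at most $1/\delta$. Outside the discarded events, for large $N$,

$$a\in[3t_0/4,2t_0],\qquad\tau(o,b)\le a,\qquad\frac1N\le e^\alpha N^\eta e^{-\alpha a}e^{-\alpha\tau(b,s)}.$$

For fixed $a$ and $b$, condition on all delays except those below $S_b$. Let $\pi_{a,b}(s)$ be the conditional probability that $s\in\mathcal L$ when the source is $s$ and tracing starts at time $\tau(s,b)+a$. By (3), the remaining success probability is at most

$$\frac{e^\alpha N^\eta}{\delta}\int_{3t_0/4}^{2t_0}e^{-\alpha a}\sum_{b\ne o}\mathbb E\Big[\mathbf 1\{\tau(o,b)\le a\}\mathbf 1_{\mathcal E_b}\sum_{s\in S_b}e^{-\alpha\tau(b,s)}\pi_{a,b}(s)\Big]da.\tag{4}$$

In this expectation the delays are independent and unconditioned.

*Step 3: reduction to noisy search.* Fix $a$, $b$ and the conditioned delays, and assume $\mathcal E_b$. We simulate the tracer by a searcher on $\mathcal T_b$ that knows these data.

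Measure time from the infection of $b$. The $n$th test occurs at time $u_n=a+n/\rho$ in the live model and at $u_n=a$ in the static model. A node $z$ outside the subtree of $b$ has the known infection time $\tau(b,z)$. All nodes of $\mathcal T_b$ are infected before time $a$. A leaf $y\in S_b$ has infection time

$$T_y=\tau(b,y)-2\tau(b,s\wedge y)\in[-t_0/8,t_0/8].$$

The searcher classifies each explored node $z$ at or below $y$ as *dated* or *undated*. For a dated node, it knows $T_z$. For an undated node, it knows an affine function $\varphi_z$ of slope $\beta_z\in(0,1]$ such that $T_z=\varphi_z(T_y)$ and

$$u_n-\varphi_z(t)\ge\beta_zu_n/2\qquad\text{for all }|t|\le t_0/8.\tag{5}$$

Initially $y$ is undated, with $\varphi_y(t)=t$. Inequality (5) remains true as $u_n$ increases. Undated nodes are therefore always positive, and all repeated tests can be answered.

Suppose that the $n$th test is the first test of a child $z'$ of $z$. If $z$ is dated, the searcher samples the new delay itself and dates $z'$. If $z$ is undated, it queries $y$ with

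$$r(g)=u_n-\varphi_z(\tau(b,y)-2g).$$

This function has slope $2\beta_z$, so (5) gives (1) with $\gamma_n=4/u_n$. The answer $\xi$ has rate $u_n-T_z$, which is exactly the law of $\tau(z,z')/(u_n-T_z)$. There are two cases.

- If $\xi<1$, then $z'$ is positive and undated, with $u_n-\varphi_{z'}=(1-\xi)(u_n-\varphi_z)$. Both sides of (5) are multiplied by $1-\xi$, so it still holds.
- If $\xi\ge1$, then $z'$ is negative. The searcher dates it at $u_n$ plus a fresh exponential of mean one. By memorylessness, this has the correct conditional law.

Rounds that need no query use a constant function $r$. The simulation is thus exact for every $s\in S_b$. Under either hypothesis of the theorem,

$$\sum_n\gamma_n^2\le16\min\{Q/a^2,\rho/a\}\le Cc\,\ell,$$

where $\rho=\infty$ in the static model. Lemma 2 with $\Lambda=t_0$ gives

$$\sum_{s\in S_b}\pi_{a,b}(s)^2\le N^{c+\eta+C_\eta c},\tag{6}$$

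with $C_\eta$ now also depending on $d$.

*Step 4: summation.* We have

$$\mathbb E\sum_{s\in S_b}e^{-2\alpha\tau(b,s)}=\Big(\frac{d-1}{2d-3}\Big)^h\le(2/3)^h,$$

and this sum is independent of $\tau(o,b)$. Also $\sum_b\mathbb P(\tau(o,b)\le a)=\mathbb E|I(a)|\le de^{\alpha a}$. Applying Cauchy–Schwarz and (6) bounds (4) by

$$C\ell^4(2/3)^{h/2}N^{\eta+(c+\eta+C_\eta c)/2}.$$

The factor $(2/3)^{h/2}$ is at most $CN^{-\kappa/(5\alpha)}$. Choose $\eta$ small and then $c$ small. This bound and the discarded probabilities, including the factor $e$, then total at most $N^{-c}$. ∎

### E. Proof of Lemma 3

Measure time from the infection of $u$. For a probe node $z$, let $\psi_z(a)$ be its infection indicator at time $a$, minus the time up to $a$ during which its predecessor is infected and it is not. The $\psi_z$ are orthogonal martingales, with $\mathbb E\psi_z(a)^2=\mathbb P(\tau(u,z)\le a)$. Each ray has exactly one first uninfected node at each time, so

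$$M_w=\sum_z\omega(z)\psi_z.\tag{7}$$

In particular, $M_w$ is a martingale.

Write $M^{(j)}$ for this process when the probe has $j$ branching levels, and put $\tau=\tau(u,w)$. Then $M^{(0)}$ is a compensated Poisson process, and

$$M^{(j)}(a)=\psi_w(a)+\tfrac12\big[M'((a-\tau)_+)+M''((a-\tau)_+)\big],$$

where $M',M''$ are copies of $M^{(j-1)}$, independent of each other and of $\tau$. The terminal value of $\psi_w$ is $1-\tau$. For $\lambda\ge-1/2$, Jensen's inequality therefore gives

$$\mathbb Ee^{\lambda\psi_w(a)}\le\frac{e^\lambda}{1+\lambda}\le e^{\lambda^2}.\tag{8}$$

Iterating, for $a\le m$ we get

$$\ln\mathbb Ee^{\lambda M_w(a)}\le\sum_{j<q}2^j(\lambda2^{-j})^2+m^2\big(e^{\lambda/m}-1-\lambda/m\big)\le2\lambda^2+e^{|\lambda|}.$$

Now apply Doob's $L^2$ inequality to the submartingale $e^{\lambda M_w/2}$. ∎

### F. Proof of Lemma 4

(a) Let $\mathbb G_N^p$ be the first $N$ nodes infected outside $H(p)$, or all of them if there are fewer. Let $n(p)$ count its members in the subtree of $p$. The set $\mathbb G_N^p$ is independent of $Y(p)$ and contains $\mathbb G_N\setminus H(p)$. The expectation in the lemma is therefore at most $N^{-1}\sum_p\mathbb EY(p)\,\mathbb En(p)$.

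At most one node at depth $j-k$ has more than $N$ members of $\mathbb G_{2N}$ in its subtree. Its descendants at depth $j$ contribute at most $\Delta^kN$ to $\sum_pn(p)$. For every other $p$ we have $\mathbb G_N^p\subseteq\mathbb G_{2N}$, so these nodes contribute at most $2N$ in total.

(b) Put $k=i-j$ and fix $p$ at depth $i$. Let $g$ be the sum of the last $k$ delays on the path to $p$. Resample these delays, and use primes for the new configuration, which is independent of $g$.

No infection time decreases by more than $g$, so $t_N'\ge t_N-g$. For $z\in\mathbb G_N$ in the subtree of $p$,

$$T_z'=T_z-g+g'\le t_N'+g'.$$

Let $n(p)$ count these nodes $z$, and let $n'(p)$ count the nodes of $I'(t_N'+2k)$ in the same subtree. The event $g'\le2k$ has probability at least $1/2$, is independent of the original configuration, and implies $n(p)\le n'(p)$. Hence

$$\mathbb E[e^{-\lambda g}n(p)]\le2(1+\lambda)^{-k}\,\mathbb En'(p).$$

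By Lemma 1(a), $\sum_p\mathbb En'(p)\le Ne^{2\Delta k}$. Sum over $p$ and divide by $N$. ∎

### G. Proof of Theorem 3

Fix the contact lists, and set $\lambda=e^{3\Delta}$ and $L=\lceil8\lambda\rceil$.

*Cost.* On the event in Lemma 1(b), a probe performed before time $4\ell$ costs at most $m(2D_0+1)$ tests. A budget $Q=CJ\ell^2$ therefore covers the run. Under the assumed rate, $Q$ tests take at most $\ell$ units of time and each probe takes at most one. The run ends by time $4\ell$, so (2) applies throughout.

*Reaching the source.* The value $\mu(s)$ is recorded once $p_{\min(L,D)}$ is evaluated. Consider a round that begins before this happens. The queue contains one path node $p_j$, with $j>L$. Every other queued node $v$ lies in a *side branch* of some $p_i$ with $i>j$, meaning the subtree of a child of $p_i$ that does not contain $x$.

Let $Z(v)$ be the maximum of $Z_w^+$ over strict descendants $w$ at most $L+1$ generations below $v$. In a side branch all forward probes lead away from $s$, so

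$$\sigma(v)\le t^*-T_v+Z(v)+1.$$

For a node $p$ of depth greater than $L$, fix one child, off the path to $p$, of each of its $L$ nearest strict ancestors. Let $B(p)$ be the minimum of $Z_w^-$ over these $L$ children. The evaluation of $p_j$ reads all the corresponding probes, so

$$\sigma(p_j)\ge t^*-T_{p_j}-B(p_j).$$

Consequently, $v$ can be removed while $p_j$ waits only if

$$\tau(p_j,p_i)+\tau(p_i,v)\le1+Z(v)+B(p_j).$$

For a child $u$ of a node $p$, define

$$A(u)=\sum_{v\text{ in the subtree of }u}e^{\lambda(Z(v)-\tau(p,v))}.$$

Let $A_i$ be the sum of $A(u)$ over the side branches of $p_i$. The number of removals off the path, in the rounds under consideration, is at most

$$X=e^\lambda\sum_{L<j<i\le D_0}\mathbf 1\{D\ge i\}\,e^{-\lambda\tau(p_j,p_i)}\,e^{\lambda B(p_j)}A_i.$$

We bound the third moment of each of the three factors.

1. Lemma 4(b) gives $\mathbb E[e^{-3\lambda\tau(p_j,p_i)};D\ge i]\le2\cdot8^{-(i-j)}$.
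2. For fixed $p$, the variables defining $B(p)$ are independent. Lemma 3 gives $\mathbb P(B(p)>y)\le(Ce^{-y/2})^L$. Since $L/2>3\lambda$, we have $\mathbb Ee^{3\lambda B(p)}\le C$. Lemma 4(a) with $k=L$ then gives $\mathbb E[e^{3\lambda B(p_j)};D\ge j]\le C$.
3. The variable $Z(v)$ is independent of the delays above $v$. Lemma 3 and Minkowski's inequality give $\|A(u)\|_3\le C\sum_{k\ge1}\Delta^k(1+3\lambda)^{-k/3}\le C$. Applying Lemma 4(a) with $k=0$ to each of the at most $\Delta$ children gives $\mathbb E[A_i^3;D\ge i]\le C$.

By Hölder's inequality,

$$\mathbb EX\le C\sum_{j<i\le D_0}2^{-(i-j)}\le C\ell.$$

With a suitable constant in $J$, Markov's inequality gives $D_0+X\le J$ with probability at least $1-\varepsilon/4$. In that case $\mu(s)$ is recorded.

*Accuracy.* Let $Z_0$ be the maximum of $Z_w^-$ over the children of $s$. Then $\mu(s)\ge t^*-Z_0$. Every node $u$ has a child among its forward contacts, so $\mu(u)\le t^*-T_u+Z(u)+1$. It follows that $T_{\hat v}\le1+Z_0+Z(\hat v)$.

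Lemma 3 gives $\mathbb P(Z_0>y)\le Ce^{-y/2}$. The probability that some node $u$ of depth at least $R$ satisfies $T_u\le1+y+Z(u)$ is at most

$$Ce^{\lambda y}\sum_{k\ge R}\Big(\frac\Delta{1+\lambda}\Big)^k\le Ce^{\lambda y}2^{-R}.$$

Choose $y$ and then $R$, both $O(\log(1/\varepsilon))$, so that each probability is at most $\varepsilon/4$. For large $N$, the event in Lemma 1(b) also fails with probability at most $\varepsilon/4$. ∎

### H. Proof of Theorem 4

Put $\alpha=d-2$. The boundary edges below an infected node $z\ne s$ form a Markov branching process in which each individual is replaced by $d-1$ individuals at rate one. By the classical limit theorem for this process [17], the limit

$$W_z=\lim_{a\to\infty}e^{-\alpha a}\,\#\{v\text{ in the subtree of }z:\tau(z,v)\le a\}$$

exists almost surely and has a Gamma distribution.

A *branch at $v$* is a component of $\mathbb G-v$. For a branch $H$, or for $H=\mathbb G$, put $W(H)=\lim_{t\to\infty}e^{-\alpha t}|I(t)\cap H|$. Then, almost surely,

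$$|\mathbb G_N\cap H|/N\to W(H)/W(\mathbb G).\tag{9}$$

For a branch, the limit is almost surely different from $1/2$, because it is strictly monotone in the delay of the edge that cuts off $H$.

Let $o$ be within $R$ hops of $s$, and let $S$ be the sphere of radius $k>2R+1$ about $o$. The subtrees of the nodes of $S$ are disjoint and cover all but finitely many nodes. Since $(d-1)/(1+2\alpha)\le2/3$,

$$\mathbb E\sum_{z\in S}e^{-2\alpha T_z}\le C_R(2/3)^k.\tag{10}$$

Take $o=s$ first. By (10), $\max_{z\in S}e^{-\alpha T_z}W_z\to0$ in probability as $k\to\infty$. If $v_N^*$ has depth at least $k$, the subtree of some $z\in S$ contains at least half of $\mathbb G_N$. Hence

$$\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb P\big(\mathrm{dist}(v_N^*,s)\ge k\big)=0.\tag{11}$$

By Theorem 3 and (11), we can fix $R$ so that $\hat v$ and $v_N^*$ are both within $R$ hops of $s$ with probability at least $1-\varepsilon/2$.

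*The refinement step.* Put $o=\hat v$ and explore to the sphere $S$, which is infected with probability $1-o(1)$. From each $z\in S$, read the probe through its first forward contact, now using a number of rays $m\in[K\ell,2K\ell)$. Call the result $f(z)$. Estimate the share of a branch $H$ by

$$\frac{\sum_{z\in S\cap H}e^{\alpha f(z)}}{\sum_{z\in S}e^{\alpha f(z)}}.\tag{12}$$

Return a node within $2R$ hops of $o$ at which every branch has estimated share less than $1/2$. There is at most one such node.

By (9), it suffices to make (12) arbitrarily close to $W(H)/W(\mathbb G)$, with arbitrarily high probability, for all $o$ within $R$ hops of $s$ and all branches at nodes within $R$ hops of $s$. This is a fixed finite family, so we may fix $o$ and $H$.

For an integer $j_0$, let $\zeta_z$ be the sum, over the first $j_0$ levels of the probe from $z$, of $\omega(v)(1-\text{delay entering }v)$. The $\zeta_z$ are independent and identically distributed, and are independent of $(T_z)_{z\in S}$. By Jensen's inequality and the second inequality in (8), $\mathbb Ee^{\alpha\zeta_z}\ge1$ and $\mathbb Ee^{2\alpha\zeta_z}\le e^{8\alpha^2}$.

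We have $W(H)=\sum_{z\in S\cap H}e^{-\alpha T_z}W_z$. By (10), both

$$\frac{W(H)}{\mathbb EW_z}\qquad\text{and}\qquad\frac{\sum_{z\in S\cap H}e^{\alpha(\zeta_z-T_z)}}{\mathbb Ee^{\alpha\zeta_z}}$$

differ from $\sum_{z\in S\cap H}e^{-\alpha T_z}$ by at most $C_R(2/3)^k$ in mean square, uniformly in $j_0$. The same holds for $\mathbb G$, and $W(\mathbb G)>0$. Thus a large fixed $k$ gives the required accuracy if $f(z)$ is replaced by $t^*-T_z+\zeta_z$.

It remains to justify this replacement. With probability $1-o(1)$, the first $j_0$ levels of all these probes are infected by time $t_N$, and their contribution to (7) is then $\zeta_z$. By orthogonality, the other levels contribute a martingale whose second moment at time $4\ell$ is at most $2^{1-j_0}+4/K$. By Doob's inequality, large fixed $j_0$ and $K$ make it uniformly small, with arbitrarily high probability, for the finitely many $z\in S$.

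In the live model, a large $C_{d,\varepsilon}$ ensures that each probe takes at most $1/K$ units of time and that all tests end by time $4\ell$. The refinement uses $O_{d,\varepsilon}(\ell^2)$ tests. ∎

### I. Proof of Corollary 1

Find $v_N^*$ with $Q=O_{d,\varepsilon}(\ell^3)$ tests. Then continue until each of its $d$ branches contains exactly $Q$ traced infected nodes. By (9) and (11), enough such nodes exist with probability $1-o(1)$. Now $v_N^*$ is the unique centroid of the traced network.

Conversely, without repeated tests, constructing $G_i$ takes at most $di$ tests. If $v_i^*=v_N^*$ and $\mathrm{dist}(v_N^*,s)\le R$, then $s$ lies in the $R$-neighborhood of $G_i$, which has at most $d^{R+1}i$ nodes. Apply Theorem 2 to this list, and then (11). The claim for BFS and DFS follows from Theorem 1 and (11). ∎

### J. Proof of Theorem 5

Give each graph node $d$ half-edges and pair them uniformly. The resulting multigraph is simple with probability bounded away from zero, and is then a uniform $d$-regular graph [18]. After changing $\varepsilon$ by a constant factor, it suffices to treat this model. We reveal the pairing as the infection spreads, as in [19], and couple it to an epidemic on the regular tree.

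Map the tree source to the graph source, and its edges to that node's half-edges. When a tree edge assigned to an unpaired half-edge transmits, pair that half-edge with a uniformly chosen other unpaired one.

- If the partner belongs to an uninfected node, map the new tree node to it. Assign its other half-edges to the child edges.
- Otherwise there is a *collision*. Declare all tree nodes below the two edges involved to be *lost*.

Stop when $N$ graph nodes are infected, and pair the remaining half-edges uniformly. This generates the graph and its epidemic with the correct law.

Condition on the tree epidemic. At most $dN$ pairings occur before the stop, so any given tree edge is involved in a collision with probability $O(N/\nu)$. By Lemma 1, the first $2N$ tree nodes have depth $O(\ell)$ with probability $1-o(1)$. Put $\theta=N\ell^2/\nu$. Markov's inequality shows that, with probability $1-o(1)$, at most $\theta N$ of these nodes are lost. The graph epidemic then stops within $\theta N$ tree infections after the $N$th.

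Choose the tree index case $x$ uniformly among the first $N$ tree nodes. If it is not lost, use its image as the graph index case. Otherwise choose uniformly among the graph nodes infected after the $N$th tree infection. The graph index case is then uniform.

Run the tracer on the tree. Let $\mathcal U$ consist of the edges on the path from $s$ to $x$, the edges incident to nodes found infected, and the edges within $R+1$ hops of $s$. With probability $1-o(1)$, we have $|\mathcal U|=O(\ell^3)$ and that ball is infected. We exclude three further events:

- An edge of $\mathcal U$ is involved in a collision. This has probability $O(\ell^3N/\nu)$.
- An edge of $\mathcal U$ on the boundary of the tree snapshot transmits during the next $\theta N$ infections. Each infection selects uniformly among at least $N$ boundary edges, so this has probability $O(\ell^3\theta)$.
- In the final pairing, these boundary edges fail to lead to distinct uninfected nodes. This has probability $O(\ell^3(N+\ell^3)/\nu)$.

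All three probabilities are $o(1)$ when $N\le\nu/\log^6\nu$. Outside these events, the two runs have the same transcript, the map is injective on infected nodes, and the balls of radius $R$ about the two sources correspond. Theorem 3 gives the upper bound. Theorem 2, applied to the $R$-neighborhood of the tested nodes, gives the lower bound. ∎
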